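\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Bias}{R_{\mathrm{bias}}}
\newcommand{\Var}{R_{\mathrm{var}}}

\title{\bf Sharp Limits of the Energy-Distance Criterion for Low-Rank Mat\'ern Gaussian Process Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The predictive process is a low-rank Gaussian process built on a set of knots. Song, Dai and Genton (2022) judged knots by their energy distance from the distribution of the $n$ data locations. They stated that a distance $o(n^{-2/\gamma})$ preserves the rate of full kriging, where $\gamma$ is the decay exponent of the covariance eigenvalues. We find the sharp condition for a Mat\'ern process of smoothness $\nu$, for which $\gamma=1+2\nu/d$. We assume a Lipschitz domain in $\R^d$, a location density bounded above and below, a Mat\'ern working covariance of smoothness $\hat\nu>\nu-1/2$, and knots in the domain that do not depend on the responses. First, we bound the mean squared error from both sides for every such knot set and a wide range of nuggets. The bounds match up to constants if $\hat\nu+d/2$ is an integer, and up to a power of $\log n$ otherwise. Second, we determine the worst error allowed by a polynomially small energy distance, with no logarithmic gap. Under the true covariance, the sharp condition is a distance $O(n^{-a^*})$, where
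\[
a^*=\max\Big\{\frac{d+1}{d\gamma},\ \frac{(2d+1)(\gamma-1)}{d\gamma^2}\Big\}.
\]
Thus the earlier condition can be relaxed by a power of $n$ when $d\ge2$ and $\gamma<2d+1$, and it is insufficient when $\gamma>2d+1$. We also find the number of knots at which all near-minimizers of the energy distance attain the optimal rate.
\end{abstract}

\section{Introduction}

Gaussian process (GP) regression, or kriging, is a basic prediction tool in spatial statistics and machine learning. Consider observations
\begin{equation}
y_i=f(x_i)+e_i,\qquad i=1,\ldots,n.
\end{equation}
The locations $X_n=\{x_i\}_{i=1}^n$ are drawn from a distribution $F$ on $\X\subset\R^d$, the signal is $f\sim\mathrm{GP}(0,c)$, and the errors are $\mathcal N(0,\tau_0^2)$ with $\tau_0>0$. All these variables are independent. The analyst uses a working covariance $\hat c$ and a working nugget $\tau^2$, which may differ from $c$ and $\tau_0^2$.

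Exact kriging costs $O(n^3)$ operations. The predictive process (Banerjee et al., 2008) lowers this to $O(nk^2)$ by using a set $D$ of $k$ knots. Let $\mathcal H_D=\mathrm{span}\{\hat c(\cdot,z):z\in D\}$, with the reproducing kernel norm $\|\cdot\|_{\hat c}$. The low-rank prediction is the restricted kernel ridge regression
\begin{equation}\label{eq:pp}
\tilde f=\arg\min_{u\in\mathcal H_D}\ \sum_{i=1}^n\{y_i-u(x_i)\}^2+\tau^2\|u\|_{\hat c}^2 .
\end{equation}
The choice $D=X_n$ gives full kriging. With $V(u)=\int|u|^2dF$, we measure accuracy by the risk
\[
R(D)=\Ex\{V(\tilde f-f)\mid X_n\}.
\]
The knots and the nugget may depend on the locations, but not on the responses.

Song, Dai and Genton (2022), hereafter SDG, related this error to the energy distance between $F$ and the empirical distribution $F_D$ of the knots,
\[
E(D)=-\iint|x-x'|\,d(F-F_D)(x)\,d(F-F_D)(x').
\]
Suppose that the eigenvalues of $c$ decay like $j^{-\gamma}$ with $\gamma>2$. Under regularity conditions, their Theorem~1 states that knots $D\subset X_n$ with $E(D)=o(n^{-2/\gamma})$ retain the full-data rate $n^{-(1-1/\gamma)}$. Their Theorems~2 and~3 use the analogous condition for a mis-specified covariance. They therefore recommend support points, which minimize $E$ (Mak and Joseph, 2018), with $k\gg n^{2/\gamma}$. These statements give sufficient conditions only. Deciding how far they can be improved requires lower bounds that depend on where the knots lie.

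Several lines of work bear on this question. Rudi et al.\ (2015), Burt et al.\ (2020) and Nieman et al.\ (2022) gave guarantees for sampled or spectral low-rank approximations. Stein (2014) and Burt et al.\ (2020) obtained limitations in terms of the rank. Zhang et al.\ (2008) bounded the Nystr\"om matrix error from above by a quantization error, and DeVore and Ron (2010) bounded kernel approximation errors by the local density of the centers. For full kriging on fixed designs, Wang and Jing (2022) obtained the optimal rate with an oversmoothed covariance and a slower upper bound with an undersmoothed one. Colasanto et al.\ (2026) identified the order $k^{-1-1/d}$ of the minimal energy distance.

The result closest in spirit to ours is due to Krieg and Sonnleitner (2024). They characterized the quality of arbitrary points for noiseless recovery and integration of Sobolev functions by integrals of the distance to the points. In their problem, nothing is observed inside a hole of the point set. In \eqref{eq:pp}, a hole among the knots is still full of data. A lower bound must therefore show that the basis functions cannot use those data. An upper bound must handle a mis-specified kernel and arbitrarily uneven knots.

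In this paper, we bound $R(D)$ from both sides for all knot sets at once, for Mat\'ern covariances under conditions [A1]--[A3] below. The bias is governed by a quantization error and the variance by a packing number. We then determine the order of the worst risk under an energy constraint. Two configurations compete: an evenly coarse knot set, and a fine knot set with one hole. The second is worse when $\nu>(d+1)/2$, and it gives a counterexample to Theorem~1 of SDG as stated. To our knowledge, the two-sided bound and the sharp thresholds are new.

Section~\ref{sec:main} states and interprets the results. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:disc} discusses what remains open. All proofs are in the Supplementary Materials that follow.

\section{Convergence Rates with Arbitrary Knots}\label{sec:main}

\subsection{A two-sided risk bound}

We work under three conditions.
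\begin{itemize}
\item[{[A1]}] $\X$ is the closure of a bounded Lipschitz domain, and $F$ has a density on $\X$ that is bounded away from zero and infinity.
\item[{[A2]}] $c$ and $\hat c$ are fixed Mat\'ern covariances with smoothness parameters $\nu>0$ and $\hat\nu>0$. Their variances and ranges are arbitrary.
\item[{[A3]}] $\hat\nu>\nu-1/2$.
\end{itemize}
Condition [A3] covers the true covariance, every oversmoothed one, and moderately undersmoothed ones. Section~\ref{sec:A3} shows that its constant $1/2$ cannot be increased in general. Put
\[
s=\nu+d/2,\qquad m=\hat\nu+d/2,\qquad \gamma=2s/d,\qquad \hat\gamma=2m/d .
\]
We rescale space, and multiply $\hat c$ and $\tau^2$ by a common constant, so that $\hat c(x,x')=\Phi(x-x')$ with $\Phi$ the fundamental solution of $(1-\Delta)^m$. This does not change the prediction. The nugget acts through the bandwidth
\[
b=(\tau^2/n)^{1/(2m)},\qquad\text{and we require}\quad b_n\le b\le1,\quad b_n=(n^{-1}\log^2n)^{1/d}.
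\]
For large $n$, this range contains every constant nugget and the adjusted nugget $\tau^2\asymp n^{1-\hat\gamma/\gamma}$ of SDG. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ do not depend on $n$, $D$ or $b$.

Let $\rho(x)=\min_{z\in D}|x-z|$, and define the quantization error
\[
Q_p(D)=\int_\X\rho(x)^p\,dx .
\]
The packing number $N_t(D)$ is the largest size of a subset of $D$ whose points are at least $t$ apart.

\begin{Theorem}[Risk of an arbitrary knot set]\label{thm:all}
Assume [A1]--[A3]. Let $\ell_n=1$ if $m$ is an integer, and $\ell_n=\log n$ otherwise. With probability tending to one, for all finite nonempty $D\subset\X$ and all $b\in[b_n,1]$,
\begin{equation}\label{eq:two}
b^{2\nu}+\frac{Q_{2\nu}(D)}{\ell_n^{2\nu}}+\frac{N_b(D)}n
\ \lesssim\ R(D)\ \lesssim\
b^{2\nu}+Q_{2\nu}(D)+\frac{N_b(D)}n .
\end{equation}
Fix also $a>0$ and a compact set $\X_0$ in the interior of $\X$. Then, with the same uniformity and for every $m$,
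\begin{equation}\label{eq:int}
R(D)\gtrsim\int_{\X_0}\min\{\rho(x),n^{-a}\}^{2\nu}\,dx .
\end{equation}
\end{Theorem}

The three terms in \eqref{eq:two} are the squared bias due to the nugget, the squared bias due to the knots, and the variance. The working covariance affects their orders only through $b$. Inequality \eqref{eq:int} removes the logarithm for small interior holes, which is why the next two theorems have no logarithmic gap.

For $D=X_n$ we have $\rho\lesssim b_n$ and $N_b(D)\asymp b^{-d}$, by Lemma~\ref{lem:design}. Hence
\begin{equation}\label{eq:full}
R(X_n)\asymp b^{2\nu}+(nb^d)^{-1}.
\end{equation}
This is of order $n^{-\{\min(\gamma,\hat\gamma)-1\}/\hat\gamma}$ for a constant nugget and $n^{-(1-1/\gamma)}$ for the adjusted nugget. The full-data rates stated by SDG are therefore correct and sharp under [A1]--[A3]. No predictor improves on $n^{-(1-1/\gamma)}$, because this is the order of the risk of the conditional mean under the true model.

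\subsection{The worst case under an energy constraint}

Define
\begin{equation}
\theta=\min\Big\{\frac{2\nu}{d+1},\ \frac{2\nu+d}{2d+1}\Big\}.
\end{equation}
The first entry attains the minimum exactly when $\nu\le(d+1)/2$.

\begin{Theorem}[Sharp energy bound]\label{thm:energy}
Assume [A1]--[A3]. Let $n^{-a_1}\le\varepsilon_n\le n^{-a_0}$ for fixed $0<a_0\le a_1<1+1/d$. With probability tending to one, for all $b\in[b_n,1]$,
\begin{equation}\label{eq:upper}
R(D)\lesssim R(X_n)+E(D)^\theta\quad\text{for every finite nonempty }D\subset\X,
\end{equation}
and
\begin{equation}\label{eq:worst}
\max\{R(D):D\subset X_n,\ E(D)\le\varepsilon_n\}\asymp R(X_n)+\varepsilon_n^\theta .
\end{equation}
\end{Theorem}

The two entries of $\theta$ have a geometric meaning. Well-placed knots of spacing $r$ have energy distance of order $r^{d+1}$ and cause an error of order $r^{2\nu}$. Emptying one ball of radius $r$ into its surroundings costs only $r^{2d+1}$ in energy distance and causes an error of order $r^{2\nu+d}$.

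\paragraph{Known covariance function.}
Let $\hat c=c$ and let $\tau^2$ be constant. By Theorem~\ref{thm:energy}, the constraint $E(D)\le\varepsilon_n$ guarantees the full-data rate for all $D\subset X_n$ if and only if
\begin{equation}\label{eq:astar}
\varepsilon_n=O(n^{-a^*}),\qquad
a^*=\frac{\gamma-1}{\gamma\theta}=\max\Big\{\frac{d+1}{d\gamma},\ \frac{(2d+1)(\gamma-1)}{d\gamma^2}\Big\}.
\end{equation}
Comparison with the exponent $2/\gamma$ of SDG gives three cases.
\begin{enumerate}
\item If $d\ge2$ and $\gamma<2d+1$, then $a^*<2/\gamma$. Their condition can be relaxed by a power of $n$.
\item If $\gamma=2d+1$, or if $d=1$ and $\gamma\le3$, then $a^*=2/\gamma$. Their exponent is sharp.
\item If $\gamma>2d+1$, that is, $\nu>d^2$, then $a^*>2/\gamma$. Their condition admits knots whose risk exceeds the full-data risk by a power of $n$.
\end{enumerate}

\paragraph{Mis-specified covariance function.}
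With a constant nugget, the sharp exponent is
\[
\frac{\min(\gamma,\hat\gamma)-1}{\hat\gamma\,\theta}.
\]
With the adjusted nugget it is again $a^*$, for every $\hat\nu$ allowed by [A3]. Once the optimal rate is required, oversmoothing therefore does not relax the energy condition. In particular, $E(D)=o(n^{-2/\hat\gamma})$ alone does not guarantee that rate when $\hat\gamma>2/a^*$.

Matching full kriging is not always the best that knots can do. Let $\nu-1/2<\hat\nu<\nu$ and keep $\tau^2$ constant. Full kriging then has risk of order $n^{-(1-1/\hat\gamma)}$. By \eqref{eq:two}, any $k\asymp n^{1/\gamma}$ knots with $Q_{2\nu}(D)\lesssim k^{-2\nu/d}$ attain the faster, optimal rate $n^{-(1-1/\gamma)}$. This is an instance of the regularizing effect of the rank described by Rudi et al.\ (2015).

\subsection{Near-minimizers of the energy distance}

Support points are computed by nonconvex optimization, so it is useful to know what a nearly optimal objective value guarantees. Let $E_k=\inf\{E(D):D\subset\X,\ |D|=k\}$.

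\begin{Theorem}[Number of approximate support points]\label{thm:near}
Assume [A1]--[A3] and $\tau^2\asymp n^{1-\hat\gamma/\gamma}$. Fix $\eta>0$ and $a_0>0$, and let $k\ge n^{a_0}$. With probability tending to one,
\[
\sup\{R(D):D\subset\X,\ |D|=k,\ E(D)\le(1+\eta)E_k\}\asymp n^{-(1-1/\gamma)}+k^{-(1+1/d)\theta}.
\]
Hence all such knot sets attain the optimal rate if and only if $k\gtrsim n^{da^*/(d+1)}$.
\end{Theorem}

The exponent $da^*/(d+1)$ is always smaller than $2/\gamma$. The size recommended by SDG is therefore sufficient for these knots, and larger than needed by a power of $n$. By \eqref{eq:int}, any knot set needs $k\gtrsim n^{1/\gamma}$ to attain the optimal rate. Theorem~\ref{thm:near} reaches this minimum exactly when $\nu\le(d+1)/2$. For smoother processes, knots within one percent of the minimal energy distance may need polynomially more points.

\section{Examples}\label{sec:ex}

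\subsection{Planar processes}

Table~\ref{tab} lists the exponents for $d=2$. The first row is the smoothness used in the simulations of SDG, and it lies exactly at the transition $\nu=(d+1)/2$.

\begin{table}[h]
\centering
\caption{Exponents for $d=2$ and a known covariance. SDG use $2/\gamma$ for both the energy distance and the number of knots.}\label{tab}
\vspace{4pt}
\begin{tabular}{cccccc}
\toprule
$\nu$ & $\gamma$ & SDG & Sharp energy & Size, near-minimizers & Size, best knots\\
 & & $2/\gamma$ & $a^*$ & $2a^*/3$ & $1/\gamma$\\
\midrule
$3/2$ & $5/2$ & $4/5$ & $3/5$ & $2/5$ & $2/5$\\
$5/2$ & $7/2$ & $4/7$ & $25/49$ & $50/147$ & $2/7$\\
$4$ & $5$ & $2/5$ & $2/5$ & $4/15$ & $1/5$\\
$5$ & $6$ & $1/3$ & $25/72$ & $25/108$ & $1/6$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{A counterexample on the unit interval}\label{sec:counter}

Let $F$ be uniform on $[0,1]$, let $\hat c=c$ have $\nu=3/2$ and unit range, and use the true nugget. Then $\gamma=4$ and $\theta=4/3$. Section~\ref{sec:R3} verifies the regularity conditions [R1]--[R3] of SDG for this model. Theorem~\ref{thm:energy} provides knots $D\subset X_n$ with
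\[
E(D)\le n^{-17/32}=o(n^{-2/\gamma}),\qquad R(D)\asymp n^{-17/24}\gg n^{-3/4}.
\]
Given $X_n$, the variable $V(\tilde f-f)$ is the squared norm of a centered Gaussian element. Its second moment is thus at most $3R(D)^2$. By the Paley--Zygmund inequality, it exceeds $R(D)/2$ with conditional probability at least $1/12$. So it is not $O_p(n^{-3/4})$, and the low-rank assertion in Theorem~1 of SDG fails as stated.

\subsection{The restriction on undersmoothing}\label{sec:A3}

On $[0,1]$, take $\hat\nu=1/2$, $\nu>1$ and a constant nugget. Let $D=X_n\cap[r,1]$ with $r=n^{-1/7}$. On $[0,r]$, the prediction is a multiple of $e^x$. It is therefore orthogonal to $v=\psi+\psi'$, where $\psi=\zeta(\cdot/r)$, $\zeta\in C_c^\infty(0,1)$ and $\int\zeta=1$. Since $f$ is mean-square differentiable, $\int fv=\int(f-f')\psi$ has variance of order $r^2$. Also $\int v^2\asymp r^{-1}$, so $R(D)\gtrsim r^3$. The right side of \eqref{eq:two} is of order $r^{2\nu+1}+n^{-1/2}=o(r^3)$. In this example, \eqref{eq:two} thus fails for every $\nu>\hat\nu+1/2$.

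\section{Discussion}\label{sec:disc}

Under [A1]--[A3], knots affect the bias through their quantization error of order $2\nu$. The energy distance controls the quantization error of order $d+1$. When $2\nu>d+1$, it penalizes an isolated hole too lightly, and Theorems~\ref{thm:energy} and~\ref{thm:near} give the exact cost of this mismatch. A smoother discrepancy avoids it: the proof of Lemma~\ref{lem:energy} gives $Q_{2t}(D)\lesssim\|F-F_D\|_{H^{-t}}^2$ for every $t>d/2$, and one can choose $t\ge\nu$.

Some questions are not settled here. We do not know whether the factor $\ell_n$ in \eqref{eq:two} is needed for noninteger $m$. Theorem~\ref{thm:near} concerns the worst near-minimizer, so its hole construction says nothing about exact minimizers. Stronger undersmoothing calls for additional boundary terms, as Section~\ref{sec:A3} shows. Finally, we have not treated knots or covariance parameters fitted to the responses.

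\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\bigskip
\begin{center}{\Large\bf Supplementary Materials}\end{center}

\section{Preliminaries}

Write $\|u\|_t=\|(1-\Delta)^{t/2}u\|_{L_2(\R^d)}$ for the norm of $H^t=H^t(\R^d)$, and $\langle\cdot,\cdot\rangle_t$ for its inner product. Brackets without a subscript denote the Lebesgue pairing on $\R^d$. The subscript $F$ refers to $L_2(F)$. Put
\[
A=(1-\Delta)^m,\qquad\lambda=b^{2m}=\tau^2/n,\qquad V_n(u)=n^{-1}\textstyle\sum_i|u(x_i)|^2 .
\]
The reproducing kernel norm is $\|\cdot\|_m$. For $g\in\mathcal H_D$, the product $\langle g,\phi\rangle_m$ depends only on $\phi|_D$.

Let $S$ be the linear map from responses to predictions in \eqref{eq:pp}. We apply it to a function through its values on $X_n$. The normal equations give
\begin{equation}\label{eq:stab}
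V_n(Su)+\lambda\|Su\|_m^2\le V_n(u).
\end{equation}
The risk splits as $R(D)=\Bias+\Var$, where $\Bias=\Ex V(f-Sf)$ and $\Var=\Ex V(Se)$. These expectations are conditional on $X_n$.

Let $t_0=\max(1,\operatorname{diam}\X)$. We use four standard facts, with all radii at most a fixed multiple of $t_0$.

\emph{Interior balls.} By [A1], there is $\kappa>0$ such that $B(x,t)\cap\X$ contains a ball of radius $\kappa t$ for every $x\in\X$.

\emph{Local polynomials.} Let $|u|_{m,B}$ be the Sobolev--Slobodeckij seminorm on a ball $B$ of radius $t$. The Bramble--Hilbert lemma (Dupont and Scott, 1980) and Sobolev embedding give a polynomial $p$ of degree less than $m$ with
\begin{equation}\label{eq:BH}
\sup_B|u-p|\lesssim t^{m-d/2}|u|_{m,B}.
\end{equation}
By equivalence of norms on polynomials, every ball $B'\subset B$ of radius comparable to $t$ satisfies
\begin{equation}\label{eq:point}
\sup_B|u|^2\lesssim t^{-d}\int_{B'}|u|^2+t^{2m-d}|u|_{m,B}^2 .
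\end{equation}
For balls of bounded overlap, $\sum_B|u|_{m,B}^2\lesssim\|u\|_m^2$.

\emph{Disjoint bumps.} Fix $\zeta\in C_c^\infty(B(0,1))$ and $t\ge0$. For disjoint balls $B(z_j,r_j)$,
\begin{equation}\label{eq:bump}
\Big\|\sum_ja_j\zeta\{(\cdot-z_j)/r_j\}\Big\|_t^2\lesssim\sum_ja_j^2r_j^{d-2t}.
\end{equation}
For integer $t$, this follows by scaling. For fractional $t$, note also that at most two bumps contribute to the Slobodeckij integrand at any pair of points. For a single nonzero bump, the two sides are comparable.

\emph{Linear functionals.} Regard $f$ as a stationary process on $\R^d$. Its spectral density is $\varphi(\xi)\asymp(1+|\xi|)^{-2s}$. Hence, for nonzero Schwartz functions $v$,
\begin{equation}\label{eq:func}
\Ex\langle f,v\rangle^2\asymp\|v\|_{-s}^2\ge\|v\|_0^4/\|v\|_s^2 .
\end{equation}

\begin{Lemma}[Empty balls]\label{lem:balls}
Let $\X'\subset\X$ be compact, $p>0$ and $0<h\le t_0$. There are finitely many disjoint balls $B(z_j,r_j)\subset\X\setminus D$, lying within distance $h$ of $\X'$, such that $r_j\le h$ and
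\[
\sum_jr_j^{p+d}\gtrsim\int_{\X'}\min(\rho,h)^p .
\]
\end{Lemma}

\begin{proof}
The function $\varrho=\min(\rho,h)$ is $1$-Lipschitz. Apply Vitali's covering lemma to the balls $B(x,\varrho(x)/10)$ with $x\in\X'\setminus D$. It gives disjoint balls whose fivefold dilates cover $\X'\setminus D$. On the dilate centered at $x$, we have $\varrho\le3\varrho(x)/2$. Replace each selected ball by an interior ball, and keep a finite subfamily carrying half of the sum.
\end{proof}

\begin{Lemma}[Design event]\label{lem:design}
Let $\delta=C_1(n^{-1}\log n)^{1/d}$ with $C_1$ large. With probability tending to one,
\begin{equation}\label{eq:design}
V_n(u)+\delta^{2m}\|u\|_m^2\asymp V(u)+\delta^{2m}\|u\|_m^2\qquad\text{for all }u\in H^m .
\end{equation}
On this event, for large $n$, every ball in $\X$ of radius $r\ge b_n$ contains at least a constant times $nr^d$ locations.
\end{Lemma}

\begin{proof}
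The space $H^m$ embeds in a H\"older space. There is thus a deterministic net $Z\subset\X$, of size polynomial in $n$, such that $\sup_\X|w|\le n^{-m/d}\|w\|_m$ whenever $w|_Z=0$. Decompose $u=g+w$ orthogonally with $g\in\mathcal H_Z$. Each side of \eqref{eq:design} is comparable to its value at $g$ plus $\delta^{2m}\|w\|_m^2$. It suffices to treat $g$.

Give $\mathcal H_Z$ the squared norm $V(g)+\delta^{2m}\|g\|_m^2$. The forms $n^{-1}\{g(x_i)^2+\delta^{2m}\|g\|_m^2\}$ are independent and positive, and their means sum to the identity. By \eqref{eq:point}, their norms are at most $L\lesssim(n\delta^d)^{-1}$. By the matrix Chernoff inequality (Tropp, 2012, Theorem~1.1), the spectrum of their sum lies in $[1/2,3/2]$ except with probability at most $2|Z|e^{-1/(12L)}$. This tends to zero for large $C_1$.

For the last claim, apply \eqref{eq:design} to a bump on the ball and use $\delta=o(b_n)$.
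\end{proof}

From now on we work on this event, with $n$ large. Note that $\delta^{2m}=o(\lambda)$ uniformly in $b$, and that \eqref{eq:design} also holds with $\lambda$ in place of $\delta^{2m}$.

\section{Three operator estimates}

Let $J:H^m\to L_2(F)$ be restriction, and let $P$ be the orthogonal projection of $H^m$ onto $\mathcal H_D$. Define
\[
T=JJ^*,\qquad\tilde T=JPJ^*,\qquad U=T-\tilde T .
\]
These are the covariance operators of the working process, its predictive process, and the residual. The operator $T$ is injective because $J$ has dense range. Let $\mu_j(\cdot)$ denote eigenvalues in decreasing order, and put $\alpha=s/m$. By [A3], $\alpha<2$ and $\nu<m$.

We count eigenvalues by piecewise polynomial approximation, in the manner of Birman and Solomyak (1967).

\begin{Lemma}[Spectra]\label{lem:spec}
Uniformly in $D$ and $b$,
\[
\tr U^\alpha\lesssim Q_{2\nu}(D),\qquad
\mu_j(\tilde T)\lesssim j^{-2m/d},\qquad
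\tr\{\tilde T(\tilde T+\lambda)^{-1}\}\lesssim N_b(D).
\]
\end{Lemma}

\begin{proof}
We show that, for constants $C,c_0>0$ and all $0<t\le t_0$,
\begin{align}
\#\{j:\mu_j(U)>Ct^{2m}\}&\lesssim t^{-d}\,|\{x\in\X:\rho(x)>c_0t\}|,\label{eq:countU}\\
\#\{j:\mu_j(\tilde T)>Ct^{2m}\}&\lesssim N_t(D).\label{eq:countT}
\end{align}
We may assume that $Ct_0^{2m}\ge\|T\|$. Multiplying \eqref{eq:countU} by $t^{2s-1}$ and integrating gives the first claim, since $2s-d=2\nu$. The second follows from \eqref{eq:countT} and $N_t(D)\lesssim t^{-d}$. The last trace is at most a constant times $\sum_{i\ge0}2^{-2mi}N_{2^{-i}b}(D)$. This is $O\{N_b(D)\}$, because $N_{2^{-i}b}(D)\lesssim2^{id}N_b(D)$ and $2m>d$.

\emph{Proof of \eqref{eq:countU}.} The nonzero eigenvalues of $U$ are those of the form $V$ on $\{u\in H^m:u|_D=0\}$. Cover $\X$ by balls of radius $t$, centered in $\X$, with bounded overlap. Call a ball $B$ good if $\rho\le2c_0t$ on $B\cap\X$, and bad otherwise.

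Let $B$ be good, and let $B'$ be the concentric half of its interior ball. For small $c_0$, every point of $B'$ is within $2c_0t$ of a knot in $B$. A polynomial $p$ of degree less than $m$ therefore satisfies
\[
\sup_B|p|\lesssim\sup_{B'}|p|\lesssim\max_{D\cap B}|p|+c_0\sup_B|p| .
\]
Fix $c_0$ so small that the last term can be absorbed. Then \eqref{eq:BH} and $u|_D=0$ imply $\int_Bu^2\lesssim t^{2m}|u|_{m,B}^2$.

On a bad ball, the same inequality holds if $u$ is orthogonal in $L_2(B)$ to these polynomials. Thus $V(u)\lesssim t^{2m}\|u\|_m^2$ after imposing $O(1)$ linear conditions per bad ball. The double of a bad ball contains a subset of $\X$ of volume $\gtrsim t^d$ on which $\rho>c_0t$. Bounded overlap and the min--max principle give \eqref{eq:countU}.

\emph{Proof of \eqref{eq:countT}.} Let $\{z_j\}$ be a largest $t$-separated subset of $D$, and let $B_j=B(z_j,2t)$. Choose $\chi_j\in C_c^\infty(B_j)$ with $\sum_j\chi_j=1$ on $D$ and $|\partial^\beta\chi_j|\lesssim t^{-|\beta|}$. Put $l=\lceil m\rceil$. Let $\Pi_j$ be the $L_2(B_j)$ projection onto polynomials of degree less than $2l$, and set
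\[
L\phi=\sum_j\chi_j(\phi-\Pi_j\phi).
\]
Then $\|L\phi\|_0\lesssim\|\phi\|_0$, and the Bramble--Hilbert lemma gives $\|L\phi\|_l\lesssim t^l\|\phi\|_{2l}$. By interpolation, $\|L\phi\|_m\lesssim t^m\|\phi\|_{2m}$.

Require $u\in\mathcal H_D$ to be $H^m$-orthogonal to every $\chi_jp$ with $\deg p<2l$. These are $O\{N_t(D)\}$ conditions. With $\phi=A^{-1}u$,
\[
\|u\|_0^2=\langle u,\phi\rangle_m=\langle u,L\phi\rangle_m\lesssim t^m\|u\|_m\|u\|_0 .
\]
Hence $V(u)\lesssim t^{2m}\|u\|_m^2$, and \eqref{eq:countT} follows.
\end{proof}

The next lemma compares the true and working covariances. Its undersmoothed case adapts the translation method of Savar\'e (1998) for elliptic regularity on Lipschitz domains.

\begin{Lemma}[Comparison]\label{lem:comp}
The covariance operator $\Gamma$ of $f$ on $L_2(F)$ satisfies $\Gamma\le CT^\alpha$.
\end{Lemma}

\begin{proof}
We have $\langle v,\Gamma v\rangle_F^{1/2}\asymp\sup_{\|u\|_s\le1}\langle v,Ju\rangle_F$, where $J$ still denotes restriction. So it suffices to prove
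\begin{equation}\label{eq:source}
\|T^{-\alpha/2}Ju\|_F\lesssim\|u\|_s .
\end{equation}
For $s\le m$, interpolate between $\|Ju\|_F\lesssim\|u\|_0$ and $\|T^{-1/2}Ju\|_F\le\|u\|_m$. It remains to treat $\sigma=s-m\in(0,1/2)$.

\emph{An inward smoothing operator.} Cover $\X$ by finitely many open sets $O_i$ with vectors $h_i$ such that $x+t(h_i+y)\in\X$ for $x\in\X\cap O_i$ and all small $t\ge0$ and $|y|$. This is possible because the boundary is Lipschitz. Take a smooth partition of unity $\chi_i\in C_c^\infty(O_i)$ on $\X$, and put $h=\sum_i\chi_ih_i$. Making the steps $t\chi_i(x)(h_i+y)$ one at a time shows that $x+t\{h(x)+y\}\in\X$ for $x\in\X$, small $|y|$, and $t$ at most some $t_1>0$. For a smooth probability density $\zeta$ supported near zero, define
\[
M_t\phi(x)=\int\phi\big(x+th(x)+ty\big)\zeta(y)\,dy .
\]
If $\phi$ vanishes on $\X$, so does $M_t\phi$. After decreasing $t_1$, we have
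\begin{equation}\label{eq:M}
\begin{gathered}
\|M_t\phi\|_q\le(1+Ct)\|\phi\|_q\quad(q=0,m),\\
\|M_t\phi\|_m\lesssim t^{-m}\|\phi\|_0,\qquad
\|M_t\phi-\phi\|_m\lesssim t\|\phi\|_{m+1}.
\end{gathered}
\end{equation}
Indeed, $M_t$ is a mollification followed by composition with $x\mapsto x+th(x)$. This composition has norm at most $1+Ct$ on $H^q$, by the chain rule for even integers $q$ and by interpolation in between. This gives the first two bounds. The third follows by differentiating in $t$.

\emph{Smooth functions.} Let $u\in H^{m+1}$ and $\Lambda^2=\|u\|_m\|u\|_{m+1}$. Let $\mathcal H_\X$ be the orthogonal complement in $H^m$ of the functions vanishing on $\X$, and let $u^*$ be the projection of $u$ onto it. With $M_t'$ the transpose of $M_t$, put
\[
v_t=M_t'Au^*,\qquad u_t=A^{-1}v_t .
\]
Then $v_t\in L_2$ is supported in $\X$, and $u_t\in\mathcal H_\X$. Since $u-u^*\perp\mathcal H_\X$, the bounds \eqref{eq:M} give
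\begin{align*}
\|u_t-u^*\|_m^2
&=\|u_t\|_m^2-\|u^*\|_m^2-2\langle u_t-u^*,u\rangle_m\\
&=\|u_t\|_m^2-\|u^*\|_m^2-2\langle u^*,M_tu-u\rangle_m\ \lesssim\ t\Lambda^2 .
\end{align*}
For $2t\le t_1$, write $v_t=M_t'A(u^*-u_{2t})+M_t'v_{2t}$. It follows that
\[
\|v_t\|_0\le Ct^{1/2-m}\Lambda+(1+Ct)\|v_{2t}\|_0 .
\]
Iterate until $t\asymp t_1$, where $\|v_t\|_0\lesssim\Lambda$. The product of the factors $1+C2^it$ is bounded and $m>1/2$, so $\|v_t\|_0\lesssim t^{1/2-m}\Lambda$.

Let $F'$ be the density of $F$, and let $G_t$ be the spectral projection of $T$ onto $(0,t^{2m}]$. Since $Ju=J(u^*-u_t)+T(v_t/F')$, we obtain
\[
\|G_tT^{-1/2}Ju\|_F\lesssim\min\{\|u\|_m,\ t^{1/2}\Lambda\}.
\]
For $t>t_1$ this holds trivially.

\emph{Summation.} Split $u\in H^s$ into orthogonal Fourier pieces $u^{(j)}$ with $2^j\le1+|\xi|<2^{j+1}$. For $i\in\mathbb Z$,
\[
2^{i\sigma}\|G_{2^{-i}}T^{-1/2}Ju\|_F\lesssim\sum_{j\ge0}2^{(i-j)\sigma}\min\{1,2^{(j-i)/2}\}\,\|u^{(j)}\|_s .
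\]
The convolution kernel is summable because $0<\sigma<1/2$. By the spectral theorem, the $\ell_2$ norm in $i$ of the left side is comparable to $\|T^{-\alpha/2}Ju\|_F$. Young's inequality gives \eqref{eq:source}.
\end{proof}

The last estimate is a known inverse inequality; see Wenzel (2026, Proposition~9) and the references there. We include a proof for completeness.

\begin{Lemma}[Separated knots]\label{lem:bern}
If $Z\subset\X$ is $b$-separated, then $V(u)\gtrsim b^{2m}\|u\|_m^2$ for all $u\in\mathcal H_Z$.
\end{Lemma}

\begin{proof}
Stein's extension operator (Stein, 1970, Chapter~VI) and interpolation give $w$ equal to $u$ on $\X$ with $\|w\|_0^2\lesssim V(u)$ and $\|w\|_m\lesssim\|u\|_m$. For $t\le b/2$, split $w=w_1+w_2$ into frequencies below and above $1/t$. Then $\|w_1\|_m^2\lesssim t^{-2m}V(u)$. By \eqref{eq:point}, $\sum_{z\in Z}w_2(z)^2\lesssim t^{2m-d}\|u\|_m^2$.

Take $\zeta\in C_c^\infty(B(0,1/2))$ with $\zeta(0)=1$. The function $w_1+\sum_zw_2(z)\zeta\{(\cdot-z)/b\}$ agrees with $u$ on $Z$. Since $u$ has the least norm among such functions, \eqref{eq:bump} gives
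\[
\|u\|_m^2\lesssim t^{-2m}V(u)+(t/b)^{2m-d}\|u\|_m^2 .
\]
Choose $t/b$ to be a small constant and absorb the last term.
\end{proof}

\section{Proof of Theorem~\ref{thm:all}}

\paragraph{Step 1: the variance is of order $N_b(D)/n$.}
Let $\Sigma$ and $\Sigma_n$ represent $V$ and $V_n$ on $(\mathcal H_D,\|\cdot\|_m)$. Let $u_j$ be orthonormal eigenvectors of $\Sigma_n$, with eigenvalues $\hat\mu_j$. The coefficients of $Se$ in this basis are uncorrelated, and
\begin{equation}\label{eq:var}
\Var=\frac{\tau_0^2}n\sum_j\frac{\hat\mu_j}{(\hat\mu_j+\lambda)^2}V(u_j).
\end{equation}
The sum is at most $\tr\{\Sigma(\Sigma_n+\lambda)^{-1}\}$, which is $O[\tr\{\Sigma(\Sigma+\lambda)^{-1}\}]$ by \eqref{eq:design}. The operators $\Sigma$ and $\tilde T$ have the same nonzero eigenvalues. Lemma~\ref{lem:spec} thus gives $\Var\lesssim N_b(D)/n$.

Conversely, Lemma~\ref{lem:bern} gives a subspace of $\mathcal H_D$ of dimension $N_b(D)$ on which $V(u)\gtrsim\lambda\|u\|_m^2$. Because $\delta^{2m}=o(\lambda)$, the same holds for $V_n$. So at least $N_b(D)$ eigenvalues satisfy $\hat\mu_j\gtrsim\lambda$. For each of them, \eqref{eq:design} gives $V(u_j)\gtrsim\hat\mu_j$, and the corresponding summand in \eqref{eq:var} is bounded below by a positive constant.

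\paragraph{Step 2: upper bound for the bias.}
Let $w_\xi(x)=e^{i\xi\cdot x}$, and extend all operators to complex functions. Stationarity gives
\begin{equation}\label{eq:waves}
\Bias=\int V(w_\xi-Sw_\xi)\,\varphi(\xi)\,d\xi .
\end{equation}
By \eqref{eq:stab} and \eqref{eq:design}, $V(Sw_\xi)\lesssim1$. The frequencies $|\xi|>1/b$ therefore contribute $O(b^{2\nu})$.

Put $K=\lambda(\tilde T+\lambda)^{-1}$, so that $0\le K\le I$ and
\[
\langle u,Ku\rangle_F=\min_{g\in\mathcal H_D}\{V(u-g)+\lambda\|g\|_m^2\}.
\]
For $u\in H^m$, apply \eqref{eq:design}, then the minimizing property of $Su$, and then \eqref{eq:design} again:
\[
V(u-Su)\lesssim V_n(u-Su)+\lambda\|Su\|_m^2+\lambda\|u\|_m^2\lesssim\langle u,Ku\rangle_F+\lambda\|u\|_m^2 .
\]
For $|\xi|\le1/b$, take $u=\chi w_\xi$ with a fixed smooth cutoff $\chi$ equal to one on $\X$. Then $\|u\|_m\lesssim(1+|\xi|)^m$. Since $\nu<m$, integration and Lemma~\ref{lem:comp} give
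\[
\Bias\lesssim b^{2\nu}+\tr(K\Gamma)\lesssim b^{2\nu}+\tr\{K(\tilde T+U)^\alpha\}.
\]

Write $\mu_j=\mu_j(\tilde T)$. Suppose first that $\alpha\le1$. We use two inequalities for positive operators. The first is $K^{1/2}T^\alpha K^{1/2}\le(K^{1/2}TK^{1/2})^\alpha$, valid because $K^{1/2}$ is a contraction (Hansen, 1980). The second is $\tr(Y+Y')^\alpha\le\tr Y^\alpha+\tr Y'^\alpha$ (McCarthy, 1967). They yield
\[
\tr(KT^\alpha)\le\sum_j\min(\lambda,\mu_j)^\alpha+\tr U^\alpha .
\]
If $1<\alpha<2$, the power $\alpha$ is operator convex (Bhatia, 1997, Chapter~V). Then $T^\alpha\le2(\tilde T^\alpha+U^\alpha)$, and
\[
\tr(KT^\alpha)\le2\sum_j\min(\mu_j^\alpha,\lambda\mu_j^{\alpha-1})+2\tr U^\alpha .
\]
Insert $\mu_j\lesssim j^{-2m/d}$ and split each sum at $j=b^{-d}$. Both sums are $O(b^{2\nu})$; for the second we use $2(s-m)<1\le d$. Lemma~\ref{lem:spec} now gives $\Bias\lesssim b^{2\nu}+Q_{2\nu}(D)$.

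\paragraph{Step 3: the bias due to the nugget.}
Fix a smooth $\chi$ supported in the interior of $\X$ with $\int\chi=1$. By \eqref{eq:stab}, $\|Sw_\xi\|_m\le b^{-m}$. Hence
\[
|\langle Sw_\xi,\chi w_{-\xi}\rangle|\le b^{-m}\|\chi w_{-\xi}\|_{-m}\lesssim(b|\xi|)^{-m},
\qquad\text{whereas}\quad\langle w_\xi,\chi w_{-\xi}\rangle=1 .
\]
So $V(w_\xi-Sw_\xi)\gtrsim1$ for $|\xi|\ge C/b$. By \eqref{eq:waves}, $\Bias\gtrsim b^{2\nu}$.

\paragraph{Step 4: the bias due to holes, without a logarithm.}
Take the balls of Lemma~\ref{lem:balls} with $p=2\nu$, so that $p+d=2s$. Fix a nonzero $\zeta\in C_c^\infty(B(0,1))$ whose moments of degree less than $q$ vanish. Define
\[
\psi_j=r_j^{2m-d/2}\zeta\{(\cdot-z_j)/r_j\},\qquad v_j=A\psi_j .
\]
These functions have three properties.
\begin{enumerate}
\item We have $\|v_j\|_0\asymp1$ and $\|v_j\|_s\lesssim r_j^{-s}$. By \eqref{eq:func}, $\Ex\langle f,v_j\rangle^2\gtrsim r_j^{2s}$.
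\item By \eqref{eq:bump}, $\|\sum_ja_jv_j\|_0^2\lesssim\sum_ja_j^2$. By duality, $\sum_j\langle u,v_j\rangle^2\lesssim\|u\|_0^2$ for $u\in L_2$.
\item For $g\in\mathcal H_D$, we have $\langle g,v_j\rangle=\langle g,\psi_j\rangle_m=0$, because $\psi_j$ vanishes on $D$.
\end{enumerate}
Thus $\langle f,v_j\rangle=\langle f-Sf,v_j\rangle$. Split this integral between $\X$ and its complement. By \eqref{eq:stab}, $\sup_{x\in\R^d}\Ex\{f(x)-Sf(x)\}^2\lesssim\lambda^{-1}\le n^{2m/d}$. Minkowski's inequality on the complement then gives
\begin{equation}\label{eq:holes}
\sum_jr_j^{2s}\lesssim\Bias+n^{2m/d}\sum_j\|v_j\|_{L_1(\R^d\setminus\X)}^2 .
\end{equation}

If $m$ is an integer, $A$ is a differential operator and the last sum vanishes. The choice $\X'=\X$ and $h=t_0$ gives $\Bias\gtrsim Q_{2\nu}(D)$.

For noninteger $m$, choose $\X'=\X_0$ and $h=n^{-a}$. The balls then stay a fixed distance from $\R^d\setminus\X$. Away from the origin, the kernel of $A$ is a multiple of $|x|^{-m-d/2}\mathcal K_{m+d/2}(|x|)$, where $\mathcal K$ is the modified Bessel function. This kernel is smooth, and its derivatives decay exponentially. Taylor's formula and the vanishing moments give $\|v_j\|_{L_1(\R^d\setminus\X)}\lesssim r_j^q$. Choose $q$ with $a(q-s)>m/d$. The last term in \eqref{eq:holes} is then $o(\sum_jr_j^{2s})$. This proves \eqref{eq:int} for noninteger $m$, and the preceding paragraph proves it for integer $m$.

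\paragraph{Step 5: arbitrary holes for noninteger $m$.}
Use Lemma~\ref{lem:balls} with $\X'=\X$, $h=t_0$ and $p=2\nu$. The balls with $r_j<b$ contribute $O(b^{2\nu})$ to $\sum_jr_j^{2s}$, and Step~3 covers them. Let $B(z,r)$ be one of the other balls, so that $r\ge n^{-1/d}$.

The function $\Phi$ is a multiple of $|x|^{\hat\nu}\mathcal K_{\hat\nu}(|x|)$. Cauchy's estimates give
\[
|\partial^\beta\Phi(x)|\le C(C/r)^{|\beta|}\beta!\,e^{-|x|/2}\qquad\text{for }|x|\ge r/4 .
\]
Let $\chi$ be a smooth cutoff at scale $r$, equal to zero on $B(z,r/2)$ and to one outside $B(z,r)$. For $g\in\mathcal H_D$ and $x\in B(z,r/4)$,
\[
|\partial^\beta g(x)|=|\langle g,\chi\,(\partial^\beta\Phi)(x-\cdot)\rangle_m|\le Cr^{-\lceil m\rceil}(C/r)^{|\beta|}\beta!\,\|g\|_m .
\]
Put $B'=B(z,c_1r)$ with $c_1$ a small constant. On $B'$, the function $g$ is within $C2^{-N}r^{-\lceil m\rceil}\|g\|_m$ of its Taylor polynomial of degree less than $N$. Take $g=Sf$, for which $\Ex\|g\|_m^2\lesssim n^{2m/d}$, and $N=\lceil C_2\log n\rceil$. For large $C_2$, the expected squared $L_2(B')$ norm of the remainder is $o(r^{2s}N^{-2\nu})$, uniformly over the balls.

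Now place $2N^d$ disjoint bumps of a common radius $\asymp r/N$ in $B'$. Their span contains $N^d$ orthonormal functions that are orthogonal to all polynomials of degree less than $N$. By \eqref{eq:bump} and \eqref{eq:func}, each such function $v$ has $\Ex\langle f,v\rangle^2\gtrsim(r/N)^{2s}$. By Bessel's inequality, the expected squared $L_2(B')$ distance of $f$ from these polynomials is at least a constant times $N^d(r/N)^{2s}$. Hence
\[
\Ex\int_{B'}(f-Sf)^2\gtrsim r^{2s}N^{-2\nu}.
\]
Summing over the balls gives $\Bias\gtrsim(\log n)^{-2\nu}Q_{2\nu}(D)$. Steps 1--5 prove the theorem. \qed

\section{Proofs of Theorems~\ref{thm:energy} and~\ref{thm:near}}

The energy distance has the Fourier representation
\begin{equation}\label{eq:fourier}
E(D)=C_d\int|\widehat F(\xi)-\widehat{F_D}(\xi)|^2\,|\xi|^{-d-1}d\xi
\end{equation}
(Sz\'ekely and Rizzo, 2013). In particular, $E(D)^{1/2}$ is a Hilbert norm of $F-F_D$. The next lemma uses the classical bump-function argument for quadrature. Krieg and Sonnleitner (2024) used it for integrals of the distance function, and Brauchart et al.\ (2015) used it for the largest hole on a sphere.

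\begin{Lemma}[Energy and quantization]\label{lem:energy}
For every $D\subset\X$, we have $Q_{d+1}(D)\lesssim E(D)$ and $Q_{2\nu}(D)\lesssim E(D)^\theta$.
\end{Lemma}

\begin{proof}
Take the balls of Lemma~\ref{lem:balls} with $\X'=\X$, $h=t_0$ and $p=d+1$. Put $M=\sum_jr_j^{2d+1}$ and $\psi=\sum_jr_j^{d+1}\zeta\{(\cdot-z_j)/r_j\}$, with a fixed nonzero bump $\zeta\ge0$. Then $\int\psi\,d(F-F_D)\gtrsim M$, and $\|\psi\|_{(d+1)/2}^2\lesssim M$ by \eqref{eq:bump}. The Cauchy--Schwarz inequality in \eqref{eq:fourier} gives $M\lesssim E(D)$. This proves the first claim.

If $2\nu\le d+1$, the second claim follows from H\"older's inequality. Otherwise, an interior ball near a maximizer of $\rho$ shows that $(\max_\X\rho)^{2d+1}\lesssim Q_{d+1}(D)$. Therefore
\[
Q_{2\nu}(D)\le(\max_\X\rho)^{2\nu-d-1}Q_{d+1}(D)\lesssim E(D)^{(2\nu+d)/(2d+1)}.\qedhere
\]
\end{proof}

The order of $E_k$ in the next lemma is known (Colasanto et al., 2026). We use the usual stratified-sampling argument to realize it within the data.

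\begin{Lemma}[Subsets of small energy distance]\label{lem:strat}
We have $E_k\asymp k^{-1-1/d}$. There is a constant $C_0$ such that, for any sequence $k\le n/\log^2n$, with probability tending to one, some $k$-point subset of $X_n$ has energy distance at most $C_0k^{-1-1/d}$.
\end{Lemma}

\begin{proof}
By a volume comparison, $\rho\gtrsim k^{-1/d}$ on half of $\X$. Lemma~\ref{lem:energy} then gives the lower bound.

For the upper bound, tile a box containing $\X$ by $O(k)$ cubes of side $k^{-1/d}$. Order them so that consecutive cubes are adjacent. Cut this chain into $k$ consecutive pieces of $F$-measure $1/k$, splitting cubes where necessary. The diameters of the pieces sum to $O(k^{1-1/d})$. Draw $z_j$ independently from $F$ conditioned on the $j$th piece, and let $z_j'$ be an independent copy. Variances add in the Hilbert norm, so
\[
\Ex E(\{z_1,\ldots,z_k\})=k^{-2}\sum_j\Ex|z_j-z_j'|\lesssim k^{-1-1/d}.
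\]
For large $C_0$, such a draw succeeds with probability at least $1/2$.

Extend the locations to an infinite sample. The $i$th visits to the $k$ pieces, for $i=1,2,\ldots$, form independent draws of this kind. Since $n/k\ge\log^2n$, with probability tending to one every piece is visited at least $\log n$ times within $X_n$. One of the first $\lfloor\log n\rfloor$ draws succeeds with probability tending to one.
\end{proof}

Fix a closed ball $\X_0$ in the interior of $\X$.

\begin{Lemma}[Opening a hole]\label{lem:hole}
Let $D\subset\X$ have $k$ points, and let $r$ be smaller than a constant depending on $\X_0$. There is a $k$-point set $D'\subset\X$ that avoids a ball $B(z,r)\subset\X_0$ and satisfies
\[
E(D')^{1/2}\le E(D)^{1/2}+Cr^{d+1/2}.
\]
If $D\subset X_n$, $k\le n/\log^2n$ and $r\ge b_n$, we may take $D'\subset X_n$.
\end{Lemma}

\begin{proof}
The ball $\X_0$ contains $\gtrsim r^{-d}$ disjoint balls of radius $3r$. One of them, $B(z,3r)$, contains at most $Ckr^d$ knots. Move the knots in $B(z,r)$ to distinct unused positions in $B(z,3r)\setminus B(z,r)$. Each move changes $F_D$ by at most $(8r)^{1/2}/k$ in the Hilbert norm. The triangle inequality proves the bound.

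Under the additional assumptions, Lemma~\ref{lem:design} shows that the annulus contains $\gtrsim nr^d$ locations. Since $k=o(n)$, enough of them are unused.
\end{proof}

We record two consequences of \eqref{eq:int}. For fixed $a>0$,
\begin{align}
R(D)&\gtrsim k^{-2\nu/d}&&\text{if }|D|=k\ge n^{ad},\label{eq:coarse}\\
R(D)&\gtrsim r^{2\nu+d}&&\text{if $D$ avoids a ball }B(z,r)\subset\X_0\text{ with }r\le n^{-a}.\label{eq:onehole}
\end{align}
The first holds because $\rho\gtrsim k^{-1/d}$ on half of $\X_0$. The second holds because $\rho\ge r/2$ on $B(z,r/2)$.

\begin{proof}[Proof of Theorem~\ref{thm:energy}]
Inequality \eqref{eq:upper} follows from \eqref{eq:two}, \eqref{eq:full}, Lemma~\ref{lem:energy} and $N_b(D)\lesssim b^{-d}$. For the lower bound in \eqref{eq:worst}, we construct three subsets of $X_n$ with energy distance at most $\varepsilon_n$.

Let $D_1$ be the set from Lemma~\ref{lem:strat} with $k=\lfloor n/\log^2n\rfloor$. Then $E(D_1)\lesssim b_n^{d+1}=o(\varepsilon_n)$. By Lemma~\ref{lem:energy}, half of $\X$ lies within $Cb$ of $D_1$, so $N_b(D_1)\gtrsim b^{-d}$. Hence $R(D_1)\gtrsim R(X_n)$ by \eqref{eq:two} and \eqref{eq:full}.

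Let $D_2$ be the set from Lemma~\ref{lem:strat} with $k=\lceil(C_0/\varepsilon_n)^{d/(d+1)}\rceil$. This size is allowed because $a_1<1+1/d$. Then $E(D_2)\le\varepsilon_n$, and \eqref{eq:coarse} gives $R(D_2)\gtrsim\varepsilon_n^{2\nu/(d+1)}$.

Finally, apply Lemma~\ref{lem:hole} to $D_1$ with $r=c_2\varepsilon_n^{1/(2d+1)}$, which exceeds $b_n$ for large $n$. For small $c_2$, the resulting set $D_3\subset X_n$ has $E(D_3)\le\varepsilon_n$. By \eqref{eq:onehole}, $R(D_3)\gtrsim\varepsilon_n^{(2\nu+d)/(2d+1)}$.

The largest of these three risks is at least a constant times $R(X_n)+\varepsilon_n^\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:near}]
Here $b^{2\nu}\asymp R(X_n)\asymp n^{-(1-1/\gamma)}$. The upper bound follows from \eqref{eq:upper} and Lemma~\ref{lem:strat}. By \eqref{eq:two} and \eqref{eq:coarse}, every $k$-point set has risk at least a constant times $n^{-(1-1/\gamma)}+k^{-2\nu/d}$.

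Now take a set with energy distance at most $(1+\eta/2)E_k$, and apply Lemma~\ref{lem:hole} with $r=c_\eta E_k^{1/(2d+1)}$. For small $c_\eta$, the new set has energy distance at most $(1+\eta)E_k$. By \eqref{eq:onehole}, its risk is at least a constant times $k^{-(1+1/d)(2\nu+d)/(2d+1)}$. Together these bounds give the stated order. The condition on $k$ follows from \eqref{eq:astar}.
\end{proof}

\section{Regularity conditions for the counterexample}\label{sec:R3}

We check the conditions of SDG for the model of Section~\ref{sec:counter}. The domain condition [R1] holds for $[0,1]$. The eigenvalue condition [R2] holds with $\gamma=4$, because the reproducing kernel space is $H^2[0,1]$. For $d=1$, condition [R3] asks that products of normalized eigenfunctions have bounded $L_2$ norms and that each product have a square-integrable derivative. It suffices to show that the eigenfunctions are smooth and uniformly bounded.

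An eigenfunction $\phi$ with eigenvalue $\mu\in(0,1)$ solves $(1-\partial^2)^2\phi=\phi/\mu$ on $(0,1)$. Thus
\[
\phi(x)=A_1\cos(\omega x+\vartheta)+A_2e^{-\omega_1x}+A_3e^{-\omega_1(1-x)},
\qquad\omega^2=\mu^{-1/2}-1,\quad\omega_1^2=\omega^2+2,
\]
which is smooth. The function $\Phi*(\phi1_{[0,1]})$ is $C^2$ on $\R$, and for $x<0$ it is a linear function times $e^x$. Hence $(1-\partial)^2\phi(0)=0$. This gives
\[
(1+\omega_1)^2|A_2|\le(1+\omega^2)|A_1|+(\omega_1-1)^2e^{-\omega_1}|A_3|,
\]
and so $|A_2|\le|A_1|+|A_3|/4$. By symmetry, $|A_3|\le|A_1|+|A_2|/4$. Therefore $|A_2|,|A_3|\le4|A_1|/3$. As $\omega\to\infty$, we have $1=\int_0^1\phi^2=A_1^2\{1/2+o(1)\}$. The eigenfunctions are thus uniformly bounded.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Banerjee, S., Gelfand, A. E., Finley, A. O., and Sang, H. (2008), ``Gaussian predictive process models for large spatial data sets,'' \emph{Journal of the Royal Statistical Society, Series B}, 70, 825--848.

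Bhatia, R. (1997), \emph{Matrix Analysis}, Springer.

Birman, M. Sh., and Solomyak, M. Z. (1967), ``Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$,'' \emph{Matematicheskii Sbornik}, 73, 331--355.

Brauchart, J. S., Dick, J., Saff, E. B., Sloan, I. H., Wang, Y. G., and Womersley, R. S. (2015), ``Covering of spheres by spherical caps and worst-case error for equal weight cubature in Sobolev spaces,'' \emph{Journal of Mathematical Analysis and Applications}, 431, 782--811.

Burt, D. R., Rasmussen, C. E., and van der Wilk, M. (2020), ``Convergence of sparse variational inference in Gaussian processes regression,'' \emph{Journal of Machine Learning Research}, 21.

Colasanto, F., Focardi, M., Fornasier, M., and Mattesini, F. (2026), ``Sharp rates of MMD empirical estimation with power kernels,'' arXiv:2605.18497.

DeVore, R., and Ron, A. (2010), ``Approximation using scattered shifts of a multivariate function,'' \emph{Transactions of the American Mathematical Society}, 362, 6205--6229.

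Dupont, T., and Scott, R. (1980), ``Polynomial approximation of functions in Sobolev spaces,'' \emph{Mathematics of Computation}, 34, 441--463.

Hansen, F. (1980), ``An operator inequality,'' \emph{Mathematische Annalen}, 246, 249--250.

Krieg, D., and Sonnleitner, M. (2024), ``Random points are optimal for the approximation of Sobolev functions,'' \emph{IMA Journal of Numerical Analysis}, 44, 1346--1371.

Mak, S., and Joseph, V. R. (2018), ``Support points,'' \emph{The Annals of Statistics}, 46, 2562--2592.

McCarthy, C. A. (1967), ``$c_p$,'' \emph{Israel Journal of Mathematics}, 5, 249--271.

Nieman, D., Szab\'o, B., and van Zanten, H. (2022), ``Contraction rates for sparse variational approximations in Gaussian process regression,'' \emph{Journal of Machine Learning Research}, 23.

Rudi, A., Camoriano, R., and Rosasco, L. (2015), ``Less is more: Nystr\"om computational regularization,'' \emph{Advances in Neural Information Processing Systems}, 28.

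Savar\'e, G. (1998), ``Regularity results for elliptic equations in Lipschitz domains,'' \emph{Journal of Functional Analysis}, 152, 176--201.

Song, Y., Dai, W., and Genton, M. G. (2022), ``Large-scale low-rank Gaussian process prediction with support points,'' arXiv:2207.12804.

Stein, E. M. (1970), \emph{Singular Integrals and Differentiability Properties of Functions}, Princeton University Press.

Stein, M. L. (2014), ``Limitations on low rank approximations for covariance matrices of spatial data,'' \emph{Spatial Statistics}, 8, 1--19.

Sz\'ekely, G. J., and Rizzo, M. L. (2013), ``Energy statistics: A class of statistics based on distances,'' \emph{Journal of Statistical Planning and Inference}, 143, 1249--1272.

Tropp, J. A. (2012), ``User-friendly tail bounds for sums of random matrices,'' \emph{Foundations of Computational Mathematics}, 12, 389--434.

Wang, W., and Jing, B.-Y. (2022), ``Gaussian process regression: Optimality, robustness, and relationship with kernel ridge regression,'' \emph{Journal of Machine Learning Research}, 23.

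Wenzel, T. (2026), ``Sharp inverse statements for kernel approximation: Superconvergence and saturation,'' arXiv:2601.01808.

Zhang, K., Tsang, I. W., and Kwok, J. T. (2008), ``Improved Nystr\"om low-rank approximation and error analysis,'' \emph{Proceedings of the 25th International Conference on Machine Learning}, 1232--1239.

\endgroup
\end{document}
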